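# Sample Complexity Equals Oracle Complexity in Convex Stochastic Composite Optimization, at Every Positive Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated stochastic approximation (AC-SA) minimizes a strongly convex expectation with $O(\sqrt{L/\mu}\,\log(1/\epsilon)+(M^2+\sigma^2)/(\mu\epsilon))$ stochastic gradients, each computed from a fresh sample. Only the term in $\sigma^2$ is usually regarded as statistical. We prove that, in the dimension-free setting, all the terms are. For every $\sigma>0$, this many samples are needed by any estimator, even one that sees each sampled loss in full and has unlimited computing power. For $\sigma=0$, one sample suffices. The result follows from a generic theorem that turns any zero-chain lower bound for $n$ exact gradients into a lower bound for $n$ fully observed samples, with the same constant. We also treat the case where every sampled loss is $L$-smooth. There AC-SA is sample-optimal up to one logarithmic factor, and at low noise we determine the sample complexity up to absolute constants.

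**Keywords:** stochastic approximation, sample average approximation, convex optimization, sample complexity, lower bounds

## 1 Introduction

There are two classical ways to minimize an expectation from data. Stochastic approximation (SA), which goes back to Robbins and Monro [19], evaluates one gradient of each sampled loss and then discards it. Sample average approximation (SAA) [11] keeps the sampled losses and works with them for as long as necessary. The limits of the first approach are described by oracle complexity, which is well understood [16, 15, 12]. The limits of all approaches together are described by sample complexity. The difference between the two measures how much information SA wastes.

We study this difference for the stochastic composite optimization (SCO) problems of Ghadimi and Lan [6]. Consider

$$f^*:=\min_{x\in X}f(x),\qquad X=\{x\in\mathcal E:\|x\|\le R\},\tag{1.1}$$

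where $\mathcal E$ is a Euclidean space and, for some $L\ge\mu\ge0$ and $M\ge0$,

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|,\quad\forall x,y\in X.\tag{1.2}$$

The known simple term allowed in [6] is set to zero, which only strengthens lower bounds. A sample $\xi$ determines a loss $F(\cdot,\xi)$ and a field $G(\cdot,\xi)$ with $\mathbb E[F(x,\xi)]=f(x)$ and $\mathbb E[G(x,\xi)]=f'(x)$. As in [6], the individual losses need not be convex, and the noise satisfies the following assumption.

**A1:** $\mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2$ for every $x\in X$.

An *estimator* is any measurable, possibly randomized, map from the entire functions $F(\cdot,\xi_j),G(\cdot,\xi_j)$ of $n$ independent samples to a point $\hat x\in X$. The dimension-free minimax risk and the sample complexity are

$$\mathcal R_n:=\sup_{\mathcal E}\ \inf_{\hat x}\ \sup_{\text{instances}}\mathbb E[f(\hat x)-f^*],\qquad n(\epsilon):=\min\{n\ge1:\mathcal R_n\le\epsilon\}.$$

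For $\mu>0$, the AC-SA algorithm [6], run in stages [7], shows that $n(\epsilon)$ is at most a constant times

$$\sqrt{\frac L\mu}\,\log\frac{\mu R^2}\epsilon+\frac{M^2}{\mu\epsilon}+\frac{\sigma^2}{\mu\epsilon}.\tag{1.3}$$

This number of oracle calls is unimprovable [16, 17]. However, the lower bounds for the first two terms come from noiseless problems, where a single sample reveals the minimizer. Bounds such as (1.3) are therefore commonly read as an optimization cost plus a statistical cost; see the discussion in Foster et al. [5]. On this reading, an estimator that may reuse its data should need about $\sigma^2/(\mu\epsilon)$ samples. To our knowledge, this term was the only known lower bound on $n(\epsilon)$.

When every loss is convex, there is good support for this reading. Dimension-free bounds for SAA are given by Shalev-Shwartz et al. [20] and, for smooth plus Lipschitz objectives, by Liu and Tong [13]. For the task of making the gradient small, Foster et al. [5] obtain a sample complexity that depends only polylogarithmically on $L$. They ask whether convexity of the losses can be dropped. Without it, Kale et al. [10] show that regularized SAA can fail, but also that several passes of SA beat one pass on some instances.

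Other lower bounds involving data reuse restrict the algorithm [1], still charge for each gradient evaluation [2, 4], or concern a different noise model [18]. Those of adaptive data analysis [9, 21, 14] let an adversary choose the queries to be answered. None of them determines $n(\epsilon)$.

This paper makes three contributions. Firstly, we prove a generic lower bound (Theorem 1). Every zero-chain function that is hard for $n$ exact gradient steps gives a problem with arbitrarily small noise that is equally hard for all estimators based on $n$ samples.

Secondly, we deduce that $n(\epsilon)$ has exactly the order (1.3) for every $\sigma>0$ (Theorem 7). Thus one pass of multistage AC-SA is minimax optimal among all estimators, and the sample complexity is discontinuous at $\sigma=0$. The same holds without strong convexity, and for Lipschitz problems we find the exact limit of the risk as $\sigma\downarrow0$. We also answer the question of [5] in the negative (Corollary 8).

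Finally, we show that irregular losses are not the cause (Theorem 9). If every loss is $L$-smooth, reuse saves at most a logarithmic factor. At low noise this saving is attained, and a sample is then worth $\Theta(\log(LR/\sigma))$ exact gradients. We obtain the corresponding trade-off for every larger smoothness constant of the losses.

Several ingredients are borrowed. The deterministic hard functions come from [16, 17, 8], and the notion of a zero-chain from [3]. Lemma 5 is an elementary variant of the Whitney extension theorem in Hilbert space [22]. Tensor powers and unbiased correction on a rare event are standard devices. What is new is the construction of Section 3.1, which combines frames of increasing resolution with random erasures.

Section 2 reviews zero-chains, and Section 3 proves the generic lower bound. Section 4 specializes it to SCO. Section 5 treats smooth losses, and Section 6 discusses what remains open.

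### 1.1 Notation and terminology

- Norms of vectors and tensors are Euclidean. For a matrix or a derivative $D^j\phi$, we use the operator norm. For a random vector $Z$, we set $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.
- A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\kappa=L/\mu$.
- For $y\in\mathbb R^T$, the vector $y_{>k}$ keeps the coordinates with index larger than $k$ and sets the others to zero. The vector $y_{\ge k}$ is defined similarly. For $h:\mathbb R^T\to\mathbb R$, we set $h_\mu(y)=h(y)+\frac\mu2\|y\|^2$.
- The symbols $O,\Omega,\Theta$ hide absolute constants only.

## 2 Preliminary: zero-chains

A differentiable function $h:\mathbb R^T\to\mathbb R$ is a *zero-chain* if, for $k=1,\dots,T$,

$$y_{\ge k}=0\ \Longrightarrow\ (\nabla h(y))_{>k}=0.\tag{2.1}$$

A method that starts at $0$ and stays in the span of the gradients it has seen reaches one new coordinate per step. After $n$ steps, its error on $h_\mu$ is at least

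$$\mathrm{gap}_n:=\min\{h_\mu(y):\|y\|\le R,\ y_{>n}=0\}-\min\{h_\mu(y):\|y\|\le R\}.\tag{2.2}$$

We will use two classical examples.

**Example 1** (Nesterov [17]). Given $L_1,\mu>0$, let $\kappa_1=1+L_1/\mu$ and $\rho=(\sqrt{\kappa_1}-1)/(\sqrt{\kappa_1}+1)$. With the constant $y_0=R\sqrt{1-\rho^2}/\rho$, let

$$h(y)=\frac{L_1}8\Big[\sum_{k=1}^T(y_{k-1}-y_k)^2+(1-\rho)y_T^2\Big].$$

This is a convex, $L_1$-smooth zero-chain. Since $(1-\rho)^2/\rho=4\mu/L_1$, the gradient of $h_\mu$ vanishes at $y^*_k=y_0\rho^k$. Hence $\|y^*\|\le R$ and

$$\|y^*_{>k}\|^2=R^2(\rho^{2k}-\rho^{2T}),\qquad h_\mu(y)-h_\mu(y^*)\ge\frac\mu2\|y-y^*\|^2.\tag{2.3}$$

If $\kappa_1\ge2$, then $\rho\ge1/6$ and $2/\sqrt{\kappa_1}\le\log(1/\rho)\le7/\sqrt{\kappa_1}$.

**Example 2** (a smoothed Nemirovski function [16, 8]). Given $\gamma,\tau>0$, let $T=n+1$ and

$$h(y)=\max\Big\{\sum_{k=1}^T\alpha_k(-\gamma y_k-k\tau)-\frac\tau2\|\alpha\|^2:\ \alpha\ge0,\ \sum_k\alpha_k=1\Big\}.$$

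This function is convex, $\gamma$-Lipschitz and $(\gamma^2/\tau)$-smooth. Its gradient is $-\gamma\alpha$, where $\alpha$ is the maximizer.

Suppose that $y_{\ge k}=0$ and $\alpha_j>0$ for some $j>k$. Moving weight from $j$ to $k$ increases the objective at the rate $\tau(j-k-\alpha_k+\alpha_j)>0$, which is impossible. So $h$ is a zero-chain.

We have $-\gamma y_T-(T+1)\tau\le h(y)\le\max_k(-\gamma y_k)$. Evaluating $h_\mu$ at the points $(r/\sqrt T)(1,\dots,1)$ gives

$$\mathrm{gap}_n\ge\max_{0\le r\le R}\Big\{\frac{\gamma r}{\sqrt{n+1}}-\frac{\mu r^2}2\Big\}-(n+2)\tau.\tag{2.4}$$

## 3 A generic lower bound for fully observed samples

Subsection 3.1 describes the hard instances and states their main property. Subsection 3.2 contains the proof.

### 3.1 The construction and its properties

The unknown parameter is a string of signs, and a sample is a copy of this string with a few entries erased.

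**A generic family of instances**

Input: $h:\mathbb R^T\to\mathbb R$, $\mu\ge0$, an odd integer $m\ge3$, probabilities $\eta,p\in(0,1)$, a scalar $b$, and a differentiable function $\Phi$ on the space $\mathcal E$ of step 0.

0) Set $N=2m^T$, $\mathcal E_1=(\mathbb R^2)^{\otimes N}$, $\mathcal E_{k+1}=\mathcal E_k^{\otimes m}$ and $\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_T$. Fix unit vectors $\psi_+,\psi_-\in\mathbb R^2$ with $\langle\psi_+,\psi_-\rangle=e^{-m/N}$.

1) For $s\in\{+,-\}^N$, define an orthonormal frame and an objective by

$$u_1(s)=\psi_{s_1}\otimes\dots\otimes\psi_{s_N},\qquad u_{k+1}(s)=u_k(s)^{\otimes m},\qquad U_sy=\sum_{k=1}^Ty_ku_k(s),$$

$$f_s(x)=h(U_s^\top x)+\frac\mu2\|x\|^2.\tag{3.1}$$

Let $P_s=U_sU_s^\top$.

2) Erase each entry of $s$ independently with probability $\eta$. Let $\tilde s$ be the string obtained by filling the erased entries with $+$.

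Group the tensor factors of $\mathcal E_k$ according to the entry $i$ that they encode, so that $u_k(s)=\bigotimes_{i=1}^N\psi_{s_i}^{\otimes m^{k-1}}$. Let $\Pi_k=\bigotimes_iQ_{k,i}$, where $Q_{k,i}$ is the identity if entry $i$ is erased, and is the orthogonal projection onto $\psi_{s_i}^{\otimes m^{k-1}}$ otherwise. Set $\Pi=\Pi_1\oplus\dots\oplus\Pi_T$ and

$$\tilde F(x)=\Phi(\Pi x)+b\langle u_1(\tilde s),x\rangle+\frac\mu2\|x\|^2.\tag{3.2}$$

3) Independently, flag the sample with probability $p$. Set

$$F(x,\xi)=\tilde F(x)+\frac{\mathbf 1\{\text{flagged}\}}p\big(f_s(x)-\mathbb E\tilde F(x)\big),\qquad G(x,\xi)=\nabla F(x,\xi).\tag{3.3}$$

Step 3 makes $F$ and $G$ exactly unbiased. By Jensen's inequality, for every $x$,

$$\|G(x,\xi)-\nabla f_s(x)\|_{L^2}\le\frac2{\sqrt p}\|\nabla\tilde F(x)-\nabla f_s(x)\|_{L^2},\tag{3.4}$$

and the same holds for function values. An unflagged sample depends on $s$ only through the partly erased string. With $d_H$ denoting the Hamming distance, we also have

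$$\langle u_k(s),u_k(s')\rangle=\exp\{-m^kd_H(s,s')/N\}.\tag{3.5}$$

The idea is as follows. By (3.5), level $k$ of the frame resolves $s$ up to about $N/m^k$ entries. About $\eta^nN$ entries are erased in all of $n$ samples, so level $k$ is hidden when $m^k\eta^n$ is large.

On the other hand, the gradient of a zero-chain involves level $k+1$ only if the query point already involves level $k$ or higher. For a point chosen independently of the sample, $\Pi$ shrinks the component outside the frame by $\sqrt\eta$. Passing up one level enlarges it by $\sqrt m$, so the noise is of order $\sqrt{m\eta}$. Both requirements can be met with $k=n+1$, by taking $m\eta$ small and then $m$ large.

Our instances will also satisfy the light-tail assumptions of [6], the first of which implies A1.

**A2:** $\mathbb E\exp\{\|G(x,\xi)-f'(x)\|^2/\sigma^2\}\le e$ for every $x\in X$.

**A3:** $\mathbb E\exp\{|F(x,\xi)-f(x)|^2/Q^2\}\le e$ for every $x\in X$.

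**Theorem 1** *Let $h:\mathbb R^T\to\mathbb R$ be an $L_h$-smooth zero-chain with $\|\nabla h(y)\|\le B$ for $\|y\|\le R$, where $L_h,B>0$. Let $\mu\ge0$, $1\le n<T$ and $\sigma,Q,\theta>0$. The remaining inputs of the construction can be chosen so that*

*a) for every $s$, the losses are $C^\infty$, Assumptions A2 and A3 hold, and $\|G(x,\xi)\|\le O(B)+\mu R$ on $X$;*

*b) every estimator based on $n$ samples satisfies*

$$\max_s\ \mathbb E\Big[f_s(\hat x)-\min_Xf_s\Big]\ge\mathrm{gap}_n-\theta.$$

The lower bound does not depend on $\sigma$ or $Q$. The function $x\mapsto h(U_s^\top x)$ inherits the convexity, smoothness and Lipschitz constant of $h$. In particular, $f_s$ is quadratic when $h$ is.

### 3.2 Analysis

Lemma 2 shows that a sample is accurate at each fixed point, and Lemma 3 that $n$ samples leave the high levels hidden. Lemmas 4 and 5 then produce the function $\Phi$.

**Lemma 2** *For every $s$ and $x\in\mathcal E$, we have $\Pi U_s=U_s$ and*

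$$\mathbb E\|\Pi x-P_sx\|^2\le\eta\|x\|^2,\qquad\mathbb E\|u_1(\tilde s)-u_1(s)\|^2\le2m\eta.$$

*Proof.* Each $\Pi_k$ is an orthogonal projection that fixes $u_k(s)$. Hence $\Pi U_s=U_s$, and $\Pi-P_s$ is an orthogonal projection.

By independence, $\mathbb E\Pi_k=\bigotimes_i\mathbb EQ_{k,i}$. The $i$-th factor has eigenvalue $1$ on $\psi_{s_i}^{\otimes m^{k-1}}$ and eigenvalue $\eta$ on its orthogonal complement. So $\mathbb E\Pi_k$ has norm at most $\eta$ on the orthogonal complement of $u_k(s)$. Therefore

$$\mathbb E\|(\Pi-P_s)x\|^2=\langle x,(\mathbb E\Pi-P_s)x\rangle\le\eta\|x\|^2.$$

Finally, (3.5) gives $\|u_1(\tilde s)-u_1(s)\|^2\le2m\,d_H(\tilde s,s)/N$, and $\mathbb E\,d_H(\tilde s,s)\le\eta N$. ■

**Lemma 3** *Let $s$ be uniformly distributed. Let $\hat x\in X$ be a function of $n$ independently erased copies of $s$ and of independent randomness. Then, for $0\le k<T$,*

$$\mathbb E\|(U_s^\top\hat x)_{>k}\|^2\le R^2\exp\{-m^{k+1}\eta^n/4\}.$$

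*Proof.* Let $J$ be the set of entries erased in all the copies. Condition on the copies and on the extra randomness. Then $\hat x$ is fixed, the entries of $s$ outside $J$ are fixed, and those in $J$ are independent and uniform.

Let $\Sigma_j$ be the conditional mean of $u_j(s)u_j(s)^\top$, and let $s'$ be a conditionally independent copy of $s$. For $j>k$, relation (3.5) gives

$$\|\Sigma_j\|^2\le\operatorname{tr}\Sigma_j^2=\mathbb E\langle u_j(s),u_j(s')\rangle^2=\Big(\frac{1+e^{-2m^j/N}}2\Big)^{|J|}\le\Big(1-\frac{m^{k+1}}{2N}\Big)^{|J|}=:Y.$$

Here we used $e^{-2t}\le1-t$ for $0\le t\le1/2$. Write $\hat x_j$ for the component of $\hat x$ in $\mathcal E_j$. The conditional mean of $\|(U_s^\top\hat x)_{>k}\|^2$ is $\sum_{j>k}\langle\hat x_j,\Sigma_j\hat x_j\rangle\le R^2\sqrt Y$.

Since $|J|$ is binomial with parameters $N$ and $\eta^n$,

$$\mathbb EY=\Big(1-\frac{m^{k+1}\eta^n}{2N}\Big)^N\le\exp\{-m^{k+1}\eta^n/2\}.$$

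Jensen's inequality completes the proof. ■

For the rest of this section, let $h$ be as in Theorem 1, and set

$$b=\partial_1h(0),\qquad h^0(y)=h(y)-by_1,\qquad\omega(t)=\min\{3\sqrt m\,L_ht,\ 6B\}.$$

Then $h^0$ is a zero-chain, $\nabla h^0(0)=0$, and $\|\nabla h^0(y)\|\le2B$ for $\|y\|\le R$. The next result shows that the copies of $h^0$ placed on different frames are compatible to first order. It is the only step that uses the chain structure.

**Lemma 4** *Let $\|y\|,\|y'\|\le R$ and let $s,s'$ be arbitrary. Put $z=U_sy$, $z'=U_{s'}y'$, $g=U_s\nabla h^0(y)$, $g'=U_{s'}\nabla h^0(y')$ and $D=\|z-z'\|$. Then*

$$\|g-g'\|\le\omega(D),\qquad|h^0(y')-h^0(y)-\langle g,z'-z\rangle|\le D\,\omega(D).$$

*Proof.* Let $a_0=0$ and $a_k=1-\langle u_k(s),u_k(s')\rangle\in[0,1]$. By (3.5) and the concavity of $1-e^{-t}$, we have $a_k\le a_{k+1}\le ma_k$ for $1\le k<T$. Moreover,

$$D^2=\sum_k\big[(1-a_k)(y_k-y_k')^2+a_k\big(y_k^2+(y_k')^2\big)\big].$$

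It follows that

$$\|y-y'\|^2\le2D^2,\qquad\sum_ka_ky_k^2\le D^2,\qquad\sum_ka_k(y_k')^2\le D^2.\tag{3.6}$$

Let $v=\nabla h^0(y)$. For $k\ge2$, apply (2.1) at the point $y-y_{\ge k-1}$ and use smoothness. This gives $\|v_{\ge k}\|\le L_h\|y_{\ge k-1}\|$. The same holds for $k=1$, with $y_{\ge0}=y$, because $\nabla h^0(0)=0$. Summation by parts yields

$$\sum_ka_kv_k^2=\sum_k(a_k-a_{k-1})\|v_{\ge k}\|^2\le L_h^2\sum_ja_{\min\{j+1,T\}}\,y_j^2\le mL_h^2D^2.\tag{3.7}$$

Since $\|(U_s-U_{s'})v\|^2=2\sum_ka_kv_k^2$, we obtain

$$\|g-g'\|\le\|(U_s-U_{s'})v\|+L_h\|y-y'\|\le(\sqrt{2m}+\sqrt2)L_hD\le3\sqrt m\,L_hD.$$

Next,

$$h^0(y')-h^0(y)-\langle g,z'-z\rangle=\big[h^0(y')-h^0(y)-\langle v,y'-y\rangle\big]+\sum_ka_kv_ky_k'.$$

By (3.6), (3.7) and the Cauchy–Schwarz inequality, this is at most $(1+\sqrt m)L_hD^2$ in absolute value.

The bounds involving $6B$ follow from $\|g\|,\|g'\|\le2B$ and $|h^0(y')-h^0(y)|\le2\sqrt2BD$. ■

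We can now glue all these copies into a single function that does not depend on $s$.

**Lemma 5** *There is a $C^\infty$ function $\Phi:\mathcal E\to\mathbb R$ with $\|\nabla\Phi\|\le122B$ and the following property. For all $x\in\mathcal E$, all $s$ and all $\|y\|\le R$, setting $a=\|x-U_sy\|+R\sqrt\eta$,*

$$|\Phi(x)-h^0(y)|\le122Ba,\qquad\|\nabla\Phi(x)-U_s\nabla h^0(y)\|\le129\sqrt m\,L_ha.$$

*Proof.* Let $H(t)=20\int_0^t\omega$. In the notation of Lemma 4, define

$$\Phi_0(x)=\min_{s,\ \|y\|\le R}\big\{h^0(y)+\langle g,x-z\rangle+H(\|x-z\|)\big\}.$$

Each function in the minimum is differentiable and $122B$-Lipschitz in $x$. So $\Phi_0$ is $122B$-Lipschitz.

Fix $x$, let $(s,y)$ attain the minimum, and let $(s',y')$ be any admissible pair. Put $t=\|x-z\|$ and $t'=\|x-z'\|$. Minimality and Lemma 4 give

$$H(t)-H(t')\le D\,\omega(D)+\langle g'-g,x-z'\rangle\le(D+t')\,\omega(D).$$

Suppose that $t>2t'$. Then $D\le3t/2$, so the right side is at most $3t\,\omega(t)$. The left side is at least $10t\,\omega(t/2)\ge5t\,\omega(t)$, a contradiction. Hence $t\le2t'$ and $D\le3t'$.

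Taking $x=z'$ gives $D=0$, and so $\Phi_0(z')=h^0(y)=h^0(y')$ by Lemma 4. At any point of differentiability, $\nabla\Phi_0(x)$ is the gradient of the minimizing function. Therefore

$$\|\nabla\Phi_0(x)-g'\|\le\omega(D)+20\,\omega(t)\le129\sqrt m\,L_h\|x-z'\|.$$

Now let $\Phi$ be the convolution of $\Phi_0$ with a smooth probability density supported in the ball of radius $R\sqrt\eta$. ■

**Proof of Theorem 1:** Take $b$ as above, $\Phi$ from Lemma 5, and $\eta=\delta^2/m$ with $\delta\in(0,1)$. We will choose $p$ first, then $\delta$, and then $m$.

We first show part a). Fix $s$ and $x\in X$, and let $y=U_s^\top x$, so that $U_sy=P_sx$. Since $\Pi U_s=U_s$,

$$\nabla\tilde F(x)-\nabla f_s(x)=\Pi\big[\nabla\Phi(\Pi x)-U_s\nabla h^0(y)\big]+b\,[u_1(\tilde s)-u_1(s)],$$

$$\tilde F(x)-f_s(x)=\big[\Phi(\Pi x)-h^0(y)\big]+b\,\langle u_1(\tilde s)-u_1(s),x\rangle.$$

By Lemmas 2 and 5, the first error is always $O(B)$, and its $L^2$ norm is $O((B+L_hR)\delta)$. The second is always $O(BR)$, and its $L^2$ norm is $O(BR\delta)$. None of these bounds depends on $m$.

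Given $p$, take $\delta$ so small that the correction in (3.3) has gradient at most $B$ and absolute value at most $BR$ on $X$. The errors of $G$ and $F$ are then still $O(B)$ and $O(BR)$. By (3.4), their $L^2$ norms tend to zero with $\delta$, uniformly in $x$, $s$ and $m$. For a random variable $0\le Z\le C$, convexity gives

$$\mathbb E\,e^{Z^2/\sigma^2}\le1+C^{-2}e^{C^2/\sigma^2}\,\mathbb EZ^2.$$

Hence A2 and A3 hold for all $m$ once $\delta$ is small enough.

To show part b), let $s$ be uniform and put $y=U_s^\top\hat x$. Some sample is flagged with probability at most $np$. Conditionally on no flag, Lemma 3 applies. Since $m^{n+1}\eta^n=m\delta^{2n}$,

$$\mathbb E\|y_{>n}\|^2\le R^2\big(np+\exp\{-m\delta^{2n}/4\}\big).\tag{3.8}$$

We have $f_s(x)\ge h_\mu(U_s^\top x)$, with equality on the range of $U_s$. Also, $h_\mu$ is $(B+\mu R)$-Lipschitz on the ball. Comparing $y$ with $y-y_{>n}$, we get

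$$f_s(\hat x)-\min_Xf_s\ge\mathrm{gap}_n-(B+\mu R)\|y_{>n}\|.$$

By (3.8), the mean of the subtracted term is at most $\theta$ if $p$ is small and, with $\delta$ fixed by part a), $m$ is large. The maximum over $s$ is at least the average. ■

## 4 The sample complexity of SCO

We now apply Theorem 1 to the examples of Section 2.

### 4.1 Optimality of AC-SA among all estimators

Parts a) and b) below are new. Part c) is the classical statistical bound, included for completeness.

**Proposition 6** *Let $\sigma>0$ and $n\ge1$. The following bounds hold, even for instances that satisfy A2 and have $C^\infty$ losses with $G=\nabla F$.*

*a) If $L>\mu>0$, then*

$$\mathcal R_n\ge\frac{\mu R^2}2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2n}.$$

*b) For all $L\ge\mu\ge0$,*

$$\mathcal R_n\ge\max_{0\le r\le R}\Big\{\frac{Mr}{2\sqrt{n+1}}-\frac{\mu r^2}2\Big\}.$$

*c) If $\mu>0$, then $\mathcal R_n\ge\min\{\sigma^2/(512\mu n),\ \mu R^2/8\}$. If $\mu=0$, then $\mathcal R_n\ge\sigma R/(32\sqrt n)$.*

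*Proof.* For a), apply Theorem 1 to Example 1 with $L_1=L-\mu$. Use (2.3), and let $T\to\infty$ and $\theta\to0$.

For b), we may assume $M>0$. Use Example 2 with $\gamma=M/2$, so that (1.2) holds. Apply Theorem 1 and (2.4), and let $\tau,\theta\to0$.

For c), let $\mathcal E=\mathbb R$ and $F(x,\xi)=\mu x^2/2-\sigma\xi x/2$. Here $\xi\in\{-1,1\}$ has mean $t$ or $-t$, with $t\le1/(4\sqrt n)$. The gradient noise is at most $\sigma$. The Kullback–Leibler divergence between the two laws of the $n$ samples is at most $3nt^2$, so their total variation distance is below $1/2$. Thus, for one of the two instances, $\hat x$ fails to have the sign of the minimizer with probability at least $1/4$.

If $\mu>0$, take $t=\min\{1/(4\sqrt n),2\mu R/\sigma\}$; such a failure costs at least $\sigma^2t^2/(8\mu)$. If $\mu=0$, take $t=1/(4\sqrt n)$; it costs at least $\sigma tR/2$. ■

**Theorem 7** *Let $\sigma>0$ and $M\ge0$ be arbitrary.*

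*a) If $L\ge2\mu>0$ and $0<\epsilon\le\mu R^2/16$, then*

$$n(\epsilon)=\Theta\Big(\sqrt{\frac L\mu}\,\log\frac{\mu R^2}\epsilon+\frac{M^2+\sigma^2}{\mu\epsilon}\Big).$$

*b) If $\mu=0$, then for all $n\ge1$,*

$$\mathcal R_n=\Theta\Big(\frac{LR^2}{n^2}+\frac{(M+\sigma)R}{\sqrt n}\Big).$$

*Proof.* We start with a). Suppose that $\mathcal R_n\le\epsilon$. The right side in Proposition 6.b) is at least $\min\{M^2/(8\mu(n+1)),\mu R^2/2\}$. Using also $\log(1/\rho)\le7/\sqrt\kappa$, the three parts of Proposition 6 give

$$n\ge\frac{\sqrt\kappa}{14}\log\frac{\mu R^2}{2\epsilon},\qquad2n\ge n+1\ge\frac{M^2}{8\mu\epsilon},\qquad n\ge\frac{\sigma^2}{512\mu\epsilon}.$$

For the upper bound we restart AC-SA, as in [7]. By [6, Proposition 9], $t$ steps from $x_0$ use $t$ samples and have expected error at most

$$\frac{2L\|x_0-x^*\|^2}{t^2}+\frac{8(M^2+\sigma^2)}{\mu t}.$$

Start at $0$. In stage $j$, take $\lceil\max\{4\sqrt\kappa,\ 2^{j+5}(M^2+\sigma^2)/(\mu R)^2\}\rceil$ steps from the previous output. By induction and strong convexity, the output of stage $j$ has expected error at most $2^{-j-1}\mu R^2$, and its mean squared distance to $x^*$ is at most $2^{-j}R^2$. Summing the lengths of $\lceil\log_2(\mu R^2/\epsilon)\rceil$ stages proves a).

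In b), the upper bound is [6, (4.11)]. The terms in $M$ and $\sigma$ of the lower bound come from Proposition 6.b) and c). If $L>0$, the class contains the class with strong convexity parameter $L/(2n+1)^2$. For that class $\rho=n/(n+1)$, and Proposition 6.a) gives $\mathcal R_n\ge LR^2/(2e^2(2n+1)^2)$. ■

Since Theorem 1 loses no constant, it can also give exact answers. Consider the convex functions with $\|f'\|\le\gamma$ on $X$, under A1. For every $\sigma>0$, their minimax risk satisfies

$$\frac{\gamma R}{\sqrt{n+1}}\le\mathcal R_n\le\frac{\sqrt{\gamma^2+\sigma^2}\,R}{\sqrt{n+1}}.\tag{4.1}$$

The lower bound is Theorem 1 with (2.4). The upper bound is the standard guarantee for the average of the first $n+1$ iterates of projected SA started at $0$ [15]; these iterates require $n$ samples. Hence the risk tends to $\gamma R/\sqrt{n+1}$ as $\sigma\downarrow0$, although it is zero at $\sigma=0$.

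### 4.2 Unconstrained problems and small gradients

Foster et al. [5] consider $L$-smooth convex functions on the whole space that have a minimizer of norm at most $R$. If every loss is convex, they reach $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ with $O(\sigma^2\epsilon^{-2}\log^3(LR/\epsilon))$ samples. The next result shows that convexity of the losses cannot be dropped.

**Corollary 8** *Let $L,R,\sigma>0$ and $n\ge1$. There is a finite family of instances on a whole Euclidean space with the following properties. Each $f$ is convex and $L$-smooth and has a minimizer of norm at most $R$. The losses are differentiable, and $G=\nabla F$ satisfies A1 at every point. Every estimator based on $n$ samples has $\mathbb E\|\nabla f(\hat x)\|=\Omega(LR/n^2)$ on some instance.*

*Proof.* Let $L'>0$ be chosen below. Take Example 1 with radius $R$, $\mu=L'/(2n+1)^2$, $L_1=L'-\mu$ and $T$ large. Apply Theorem 1 on the ball $X'$ of radius $3R$.

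The value $f^*=\min f_s$ does not depend on $s$. On $X'$, the quadratic $q_s=f_s-f^*$ satisfies $0\le q_s\le8L'R^2$ and $\|\nabla q_s\|\le4L'R$. By (2.3), every estimator with values in $X'$ has $\max_s\mathbb E\,q_s(\hat x)=\Omega(L'R^2/n^2)$.

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$ and $\|D^j\chi\|=O(R^{-j})$ for $j=1,2$. Let it equal $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$. Use the losses and objectives

$$\chi(x)\big(F(x,\xi)-f^*\big)+CL'(\|x\|-R)_+^2,\qquad f(x)=\chi(x)q_s(x)+CL'(\|x\|-R)_+^2.$$

The added term is convex, and its Hessian is at least $CL'I$ for $\|x\|\ge2R$. The Hessian of $\chi q_s$ is $O(L')$. So for a large absolute constant $C\ge8$, the function $f$ is convex and $O(L')$-smooth. It dominates $q_s$ on $X'$ and attains its minimum $0$ at the minimizer of $q_s$.

Choose $L'=\Theta(L)$ so that $f$ is $L$-smooth. Assumption A1 holds everywhere if the two noise levels in Theorem 1 are small enough.

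For $x\in X'$, convexity gives $\|\nabla f(x)\|\ge f(x)/(4R)\ge q_s(x)/(4R)$. For $x\notin X'$, we have $\|\nabla f(x)\|\ge4CL'R\ge q_s(0)/(4R)$. Replacing any output outside $X'$ by $0$ proves the claim. ■

So $\Omega(\sqrt{LR/\epsilon})$ samples are necessary. Together with the lower bound $\Omega(\sigma^2/\epsilon^2)$ of [5], this matches the first-order upper bound of [5] up to logarithmic factors.

## 5 Problems with smooth losses

The losses in Theorem 1 may have much larger curvature than $f$. In this section we take $M=0$ and require that $G=\nabla F$ and that *every* loss be $\Lambda$-smooth on $X$, where $\Lambda\ge L$. Let $n_\Lambda(\epsilon)$ be the sample complexity of this class under A1. Define

$$\mathcal K=\sqrt\kappa\,\log\frac{\mu R^2}\epsilon,\qquad Z=\frac{LR^2}\epsilon+\frac{LR}\sigma,\qquad W=1+\frac{\log Z}{\log(2\Lambda/L)}.\tag{5.1}$$

Here $\mathcal K$ is the order of the number of exact gradients needed. The next theorem shows that a sample can replace at most $O(W)$ of them, and that it can replace this many at low noise.

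**Theorem 9** *There is an absolute constant $\kappa_0$ such that the following holds whenever $\Lambda\ge L\ge\kappa_0\mu>0$, $\sigma>0$ and $0<\epsilon\le\mu R^2/4096$.*

*a) We have*

$$n_\Lambda(\epsilon)=\Omega\Big(\frac{\mathcal K}W+\frac{\sigma^2}{\mu\epsilon}\Big).$$

*b) If $\sigma\le\epsilon^2/(256LR^3)$, then*

$$n_\Lambda(\epsilon)=\Theta\Big(1+\frac{\mathcal K}W\Big).$$

By part a), multistage AC-SA is sample-optimal up to a factor $O(\log Z)$ already for $\Lambda=L$. It is optimal up to a constant once $\Lambda/L$ is at least a fixed positive power of $Z$.

For the proof, the correction in (3.3) must have a small Hessian. This needs a bound on $D^3\Phi$, which Lemma 5 does not provide. We therefore build $\Phi$ explicitly.

Let $V$ be a Euclidean space. For $w\in V^{\otimes m}$, view $w$ as a matrix $\bar w$ with rows indexed by the first factor, and let $S(w)=\bar w\bar w^\top\in V\otimes V$. For $(v,w)\in V\oplus V^{\otimes m}$, put $t=\|v\|^2+\|w\|^2$ and

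$$A=\langle w,v^{\otimes m}\rangle+\langle w,v\otimes S(w)^{\otimes(m-1)/2}\rangle,\qquad q=\|v\|^{m-1}+\|w\|^{m-1},$$

$$\phi(v,w)=\frac t2-\frac Aq\cdot\frac t{1+t}+14(1+t)^{3/4}.\tag{5.2}$$

The middle term is defined to be $0$ at the origin.

**Lemma 10** *The function $\phi$ is $C^3$, with $\|D^2\phi\|=O(m^2)$ and $\|D^3\phi\|=O(m^3)$. For every unit vector $u\in V$ and $y,z\in\mathbb R$, the gradient of $\phi$ at $(yu,zu^{\otimes m})$ lies in $\mathbb Ru\oplus\mathbb Ru^{\otimes m}$, and*

$$\phi(yu,zu^{\otimes m})=\tfrac12(y-z)^2+\lambda(y,z),\qquad\lambda(y,z)=\frac{yz}{1+t}+14(1+t)^{3/4},$$

*where $t=y^2+z^2$. Moreover, $\lambda\ge0$ and $0\preceq\nabla^2\lambda\preceq31I$.*

*Proof.* Each summand of $A$ is an $(m+1)$-linear form of norm at most $1$, evaluated at copies of $v$ and $w$. For the second summand, this follows from the submultiplicativity of the Frobenius norm. Since $m$ is odd, each summand of $q$ is such a form of degree $m-1$. With $a=\max\{\|v\|,\|w\|\}>0$, we get

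$$\|D^jA\|\le2(m+1)^ja^{m+1-j},\qquad\|D^jq\|\le2m^ja^{m-1-j},\qquad q\ge a^{m-1}.$$

The product and quotient rules give $\|D^j(tA/q)\|=O(m^j)\,t^{(4-j)/2}$ for $0\le j\le3$. In particular, $tA/q$ extends to a $C^3$ function at the origin.

Since $\|D^j(1+t)^{-1}\|=O((1+t)^{-1-j/2})$, the $j$-th derivative of the middle term of (5.2) is $O(m^j)(1+t)^{1-j/2}$. The other two terms have bounded second and third derivatives. This proves the first claim.

At $(yu,zu^{\otimes m})$ we have $S(w)=z^2u\otimes u$. Thus $A=y^mz+yz^m=yzq$, which gives the formula for $\phi$. In each of the forms above, free one argument and keep the others at this point. The resulting linear functional is a multiple of $\langle u,\cdot\rangle$ or of $\langle u^{\otimes m},\cdot\rangle$. The same is true for $t$, which proves the claim about the gradient.

Finally, the product rule gives $\|\nabla^2(yz/(1+t))\|\le10/(1+t)$. The eigenvalues of $\nabla^2(1+t)^{3/4}$ lie between $\frac34(1+t)^{-1/4}$ and $\frac32$. These bounds give $0\preceq\nabla^2\lambda\preceq31I$, and $\lambda\ge0$ is clear. ■

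**Proof of Theorem 9.a):** The losses in Proposition 6.c) are $\mu$-smooth, so only the term $\mathcal K/W$ needs proof. By scaling, assume $L=R=1$. Then $\mathcal K\le1/\epsilon\le Z$. We show that the risk exceeds $\epsilon$ whenever $1\le n\le c\,\mathcal K/W$, for a small absolute constant $c\le1$.

*The objective.* Let $m$ be the largest odd integer not exceeding $3\sqrt\Lambda$. Then $m\ge3$ and $m^3\ge2\Lambda$. Let $L_1\le1/18$ be an absolute constant to be fixed below, and put $\kappa_0=1/L_1$, so that $\mu\le L_1$. Let $h$, $\rho$, $y_0$ and $y^*$ be as in Example 1, with

$$k=\Big\lfloor\frac{\log(\mu/(64\epsilon))}{2\log(1/\rho)}\Big\rfloor,\qquad T=k+\Big\lceil\frac{\log2}{2\log(1/\rho)}\Big\rceil.$$

Then $k+1=\Omega(\mathcal K)$ and $k<T=O(\mathcal K)$. By (2.3),

$$\|y^*_{>k}\|^2\ge32\epsilon/\mu.\tag{5.3}$$

Set $r=(\epsilon/T)^2$ and $b=-L_1y_0/4$, so that $|b|\le1/12$. For $x=(x_1,\dots,x_T)\in\mathcal E$, define

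$$\Phi(x)=\frac{L_1}4\Big[\frac{y_0^2+\|x_1\|^2+(1-\rho)\|x_T\|^2}2+\sum_{j<T}r^2\phi\Big(\frac{x_j}r,\frac{x_{j+1}}r\Big)\Big].$$

Each block occurs in at most two terms of the sum, and $m^2\le9\Lambda$. By Lemma 10, we can therefore fix $L_1$ so that

$$\|D^2\Phi\|\le\Lambda/4,\qquad\|D^3\Phi\|\le\Lambda m/(4r).\tag{5.4}$$

Lemma 10 also shows that, for every $s$, the vector $\nabla\Phi(U_sy)$ lies in the range of $U_s$, and

$$\Phi(U_sy)+by_1=\bar h(y):=h(y)+\frac{L_1}4\sum_{j<T}r^2\lambda\Big(\frac{y_j}r,\frac{y_{j+1}}r\Big).$$

The function $\bar h$ is convex and $17L_1$-smooth. For $\|y\|\le1$, each term $r^2\lambda$ lies in $[0,25\sqrt r]$. Hence

$$h(y)\le\bar h(y)\le h(y)+\epsilon,\qquad\|y\|\le1.\tag{5.5}$$

Run the construction of Section 3.1 with $\bar h$, $\Phi$, $b$, $m$ and

$$p=\frac1{2n},\qquad\sqrt\eta=\min\Big\{\frac{rp}m,\ \frac{\sigma\sqrt p}{2\Lambda}\Big\}.$$

Since $17L_1+\mu\le1$, each $f_s$ satisfies (1.2).

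*Noise.* The gradient of $x\mapsto\Phi(P_sx)$ is $\nabla\Phi(P_sx)=\Pi\nabla\Phi(P_sx)$. By Lemma 2 and (5.4), for $x\in X$,

$$\|\nabla\tilde F(x)-\nabla f_s(x)\|_{L^2}\le\frac\Lambda4\sqrt\eta+|b|\sqrt{2m\eta}\le\Lambda\sqrt\eta.$$

So A1 holds by (3.4).

*Smoothness of the losses.* Up to a linear function, $f_s(x)-\mathbb E\tilde F(x)$ equals $\Phi(P_sx)-\mathbb E\Phi(\Pi x)$. Let $x\in X$ and let $v$ be a unit vector. By (5.4) and Lemma 2,

$$\begin{aligned}\big|\mathbb E\,D^2\Phi(\Pi x)[\Pi v,\Pi v]-D^2\Phi(P_sx)[P_sv,P_sv]\big|&\le\frac\Lambda2\,\mathbb E\|\Pi v-P_sv\|+\frac{\Lambda m}{4r}\,\mathbb E\|\Pi x-P_sx\|\\&\le\frac{\Lambda m\sqrt\eta}{2r}\le\frac{\Lambda p}2.\end{aligned}$$

Hence every loss (3.3), flagged or not, has Hessian of norm at most $\Lambda/4+\mu+\Lambda/2\le\Lambda$ on $X$.

*Risk.* Since $n,T=O(Z)$, we have $\log(1/\eta)=O(\log Z+\log(2\Lambda))=O(W\log(2\Lambda))$. Also, $(k+1)\log m=\Omega(\mathcal K\log(2\Lambda))$. Thus $m^{k+1}\eta^n\ge4Z$ if $c$ is small enough.

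Let $s$ be uniform and put $y=U_s^\top\hat x$. Condition on the event that no sample is flagged, which has probability at least $1/2$. Lemma 3 gives $\mathbb E\|y_{>k}\|^2\le e^{-Z}\le8\epsilon/\mu$. Combining this with (2.3), (5.3) and (5.5), we obtain

$$\mathbb E\big[f_s(\hat x)-\min_Xf_s\big]\ge\mathbb E[h_\mu(y)-h_\mu(y^*)]-\epsilon\ge\frac\mu2\Big(\sqrt{\frac{32\epsilon}\mu}-\sqrt{\frac{8\epsilon}\mu}\Big)^2-\epsilon=3\epsilon.$$

The unconditional risk is therefore at least $3\epsilon/2$. ■

**Proof of Theorem 9.b):** Only the upper bound remains. We use AC-SA in the form [6, (4.1)–(4.3)] with $\gamma=2L$. Starting from $x_0^{ag}=x_0$, and with $\alpha_t=2/(t+1)$, its steps are

$$x_t^{md}=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1},\qquad x_t=\operatorname{Proj}_X\Big(x_{t-1}-\frac t{4L}G_t\Big),\qquad x_t^{ag}=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_t.$$

Inequality (3.27) of [6] holds pathwise, for arbitrary errors $\delta_t=G_t-\nabla f(x_t^{md})$. Together with (3.24) and (4.8) there, it gives the following bound. If $\|\delta_\tau\|_{L^2}\le\nu$ for all $\tau\le t$, then

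$$\mathbb E[f(x_t^{ag})-f^*]\le\frac{4L\,\mathbb E\|x_0-x^*\|^2}{t^2}+2R\nu+\frac{t\nu^2}L.\tag{5.6}$$

Start at $0$, and restart from $x_t^{ag}$ every $t=\lceil4\sqrt\kappa\rceil$ steps. For $\nu=\epsilon/(16R)$, the last two terms of (5.6) sum to at most $\epsilon/4$. The first term is at most $\mu R^2/4$ in the first stage. In later stages it is at most half of the previous expected error, by strong convexity. After $\lceil\log_2(\mu R^2/\epsilon)\rceil$ stages, which take $O(\mathcal K)$ steps, the expected error is at most $\epsilon$.

Divide these steps into consecutive blocks of length

$$\ell=1+\Big\lfloor\frac{\log(\nu/\sigma)}{\log\beta}\Big\rfloor,\qquad\beta=\frac{3\Lambda}L.$$

Use one fresh sample $\xi$ for all the gradients of a block. The assumption on $\sigma$ gives $\nu/\sigma\ge(LR/\sigma)^{1/2}\ge Z^{1/4}$. So $\ell=\Omega(W)$, and $O(1+\mathcal K/W)$ samples are used. It remains to check that $\|\delta_t\|_{L^2}\le\nu$.

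Compare a block with a reference run that starts from the same state and follows the same schedule, but uses exact gradients. Its points are independent of $\xi$. Let $\zeta_i$ be the norm of $\nabla F(\cdot,\xi)-\nabla f$ at its query number $i$, for $i=0,\dots,\ell-1$. By A1, $\|\zeta_i\|_{L^2}\le\sigma$.

Let $\Delta$ denote differences between the two runs. If query $i$ is step $t$ of its stage, put

$$d_i=(1-\alpha_t)\|\Delta x_{t-1}^{ag}\|+\alpha_t\|\Delta x_{t-1}\|.$$

Then $d_0=0$, $\|\Delta x_t^{md}\|\le d_i$ and $\|\Delta G_t\|\le\Lambda d_i+\zeta_i$. The projection is nonexpansive and $\alpha_tt/(4L)\le1/(2L)$. Hence both $\|\Delta x_t^{ag}\|$ and $\alpha_t\|\Delta x_t\|$ are at most $d_i+\|\Delta G_t\|/(2L)$. Whether or not a restart follows,

$$d_{i+1}\le2d_i+\frac{\Lambda d_i+\zeta_i}L\le\beta d_i+\frac{\zeta_i}L.$$

Since $L(\beta-1)\ge2\Lambda$, this gives $\|d_i\|_{L^2}\le\sigma(\beta^i-1)/(2\Lambda)$. The gradient error at the actual query is at most $\zeta_i+2\Lambda d_i$. Its $L^2$ norm is thus at most $\sigma\beta^i\le\sigma\beta^{\ell-1}\le\nu$. ■

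## 6 Concluding remarks

We have shown that the oracle complexity of the SCO problems of [6] is also their dimension-free sample complexity, whenever the noise is positive. In the worst case, SA loses nothing by discarding each sample after one gradient evaluation. If the losses are smooth, it loses at most a logarithmic factor. The much larger gains from data reuse found in [5] depend on the convexity of the individual losses.

Two limitations should be noted. Firstly, the dimension of our instances is doubly exponential in the length of the chain. The results settle the dimension-free complexity, but do not say how much reuse can gain in moderate dimension. Secondly, Theorem 9 assumes A1 rather than A2, and it leaves a gap of at most the factor $W$ outside the low-noise range of part b). Closing this gap and finding the dependence on the dimension remain open.
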